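\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\T}{^{\top}}

\begin{document}
\title{A Zero--One Law for Independence Tests Without Ground Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The votes of three binary classifiers with independent errors determine their accuracies up to the sign of a square root. Sample accuracies are rational, so an irrational root proves that the errors were correlated, and no labels are needed. Corrada-Emmanuel et al.\ proposed this test and asked when, almost surely, correlated samples cannot slip past it. We answer the question for every non-degenerate i.i.d.\ source. The test is silent on $M$ items with probability $(\kappa(M)+o(1))/M$, where $\kappa$ is explicit and periodic. For algebraic parameters, and for almost all parameters, the error term is $O(M^{-3/2+\varepsilon})$, and this exponent is optimal. Along a stream, the test is silent infinitely often exactly when a Brjuno-type series diverges. The series is built from the continued fractions of one classifier's apparent sensitivity and another's apparent specificity. The proofs rest on a sharp count of $2\times2\times2$ tables with square hyperdeterminant in boxes of side about $\sqrt M$. The four consistent trios conjecture of the same authors is false, but we show that a fourth classifier removes all the exceptional sources.
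\end{abstract}

\section{Introduction}

An ensemble of classifiers can sometimes grade itself. For three raters with independent errors this is a classical fact of latent structure analysis \citep{LH}. \citet{DS} approached the task through the likelihood, and \citet{JNK} through spectral methods. Each of these methods leaves its user with the problem of checking independence without the labels.

\citet{CE20} proposed an arithmetic check. If the errors of three classifiers are independent on a sample, the algebraic solution returns the sample's true prevalence and accuracies, which are rational. An irrational output therefore refutes independence. They observed that the polynomial under the square root is not a square, and inferred that the test is nearly perfect. They left two problems open. The first is to find the conditions under which correlated samples almost surely fail to give a rational root. The second is their four consistent trios conjecture. Later work develops the test as an alarm for AI safety \citep{CE23,CE24}, but as far as we know no bound on its probability of missing has been proved.

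We settle both problems. The first is the deep one. A polynomial that is not a square can still take square values at many integer points, and a stream of votes explores only a thin tube of those points. Whether it keeps meeting square values turns out to depend on fine Diophantine properties of the source.

\subsection{Silent samples as integer points}

Let $V_i=1$ if classifier $i$ votes $\alpha$ and $V_i=0$ if it votes $\beta$. A \emph{table of size $M$} is a list of eight counts $m_v$, $v\in\{0,1\}^3$, with sum $M$. For a distribution of votes, and in particular for the frequencies $m/M$, put
\begin{equation*}
\mu_i=\EE V_i,\qquad \Delta_I=\EE\prod_{i\in I}(V_i-\mu_i),\qquad
D=\Delta_{123}^2+4\Delta_{12}\Delta_{13}\Delta_{23}.
\end{equation*}
Suppose $D>0$ and $\Delta_{12}\Delta_{13}\Delta_{23}\ne0$. The independent model then has exactly two solutions for the prevalence $\phi_\alpha$ and the label accuracies $\phi_{i,\alpha},\phi_{i,\beta}$. With $\{i,j,k\}=\{1,2,3\}$, one is
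\begin{equation}\label{eq:sol}
\phi_\alpha=\frac12-\frac{\Delta_{123}}{2\sqrt D},\qquad
a_i:=\phi_{i,\alpha}=\mu_i+\frac{\Delta_{123}+\sqrt D}{2\Delta_{jk}},\qquad
b_i:=1-\phi_{i,\beta}=\mu_i+\frac{\Delta_{123}-\sqrt D}{2\Delta_{jk}},
\end{equation}
and the other has $-\sqrt D$ in place of $\sqrt D$. We call any table \emph{silent} if its $D$ is the square of a rational number. Our first theorem needs no model for the data.

\begin{theorem}\label{th:all}
The number of silent tables of size $M$ is $\gg M^5$ and $\ll_\varepsilon M^{5+\varepsilon}$. They form a fraction $M^{-2+o(1)}$ of all tables of that size.
\end{theorem}

This average says nothing about any particular source. So let items arrive i.i.d., with vote probabilities $p_v$, and let $P_M$ be the probability that the table of the first $M$ items is silent. Call the source \emph{regular} if every $p_v$ is positive, $\Delta_{12}\Delta_{13}\Delta_{23}\neq0$ and $D>0$. (If $D<0$, then $P_M$ is exponentially small.) The errors may be arbitrarily correlated. Unless we say otherwise, $a_i$ and $b_i$ denote the six \emph{apparent} values that \eqref{eq:sol} assigns to $p$.

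Call an ordered pair $(i,j)$, $i\ne j$, \emph{resonant} if $a_i$ and $b_j$ are both rational. For such a pair, let $q,q'$ be their denominators and put
\begin{equation*}
g_{ij}=\gcd(q,q'),\qquad
\kappa_{ij}=\frac{g_{ij}}{2\pi(qq')^2\sigma_0\sigma_1},\qquad
\sigma_c^2=\EE\big[(V_i-a_i)^2(V_j-b_j)^2\,\ind{V_k=c}\big].
\end{equation*}
Let $\kappa(M)$ be the sum of $\kappa_{ij}$ over the resonant pairs with $g_{ij}\mid M$.

\begin{theorem}\label{th:rate}
For every regular source, $P_M=(\kappa(M)+o(1))/M$. If each apparent value is rational or has irrationality exponent $2$, then for every $\varepsilon>0$,
\begin{equation}\label{eq:rate}
P_M=\frac{\kappa(M)}{M}+O(M^{-3/2+\varepsilon}).
\end{equation}
If at least one apparent value is rational, then $P_M\ge M^{-3/2-\varepsilon}$ for infinitely many $M$.
\end{theorem}

The hypothesis of \eqref{eq:rate} holds for almost every regular source and, by Roth's theorem, whenever $p$ is algebraic. Taking one apparent value rational and five algebraic irrational shows that $3/2$ cannot be improved.

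Our main theorem answers the almost sure question. Let $q_n$ and $q'_l$ be the denominators of the continued fraction convergents of real numbers $a$ and $b$. For a rational number, let the denominator that follows the last convergent be $\infty$. Summing over all pairs of convergents, define
\begin{equation*}
\mathcal B(a,b)=\sum_{n,l}\frac{\log\min(q_{n+1},q'_{l+1})}{(q_nq'_l)^2}\in[0,\infty].
\end{equation*}

\begin{theorem}\label{th:law}
Consider a regular source. If $\mathcal B(a_i,b_j)<\infty$ for all $i\neq j$, then almost surely the test is silent for only finitely many $M$. Otherwise, almost surely it is silent for infinitely many $M$.
\end{theorem}

The series is infinite if $a$ and $b$ are both rational, and finite if either is irrational and not a Liouville number. So when a regular source draws with replacement from a finite data set, silence recurs forever exactly when the whole data set is silent.

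It remains to ask whether the silent samples are really error independent, meaning that their 2-way and 3-way error correlations vanish on both labels. They almost never are.

\begin{theorem}\label{th:miss}
Take three or more classifiers, of which the first three form a regular source. Suppose every combination of true label and votes has positive probability. Given any vote counts within $\sqrt M\log M$ of their means, the conditional probability that the first three classifiers are error independent on the sample is $O(M^{-4})$. Almost surely they are error independent for only finitely many $M$.
\end{theorem}

For such sources, convergence of the six series is therefore necessary and sufficient for the test to miss only finitely many correlated samples.

\subsection{Organization of the paper}

We end the introduction with the related work. Section 2 shows that the silent tables form a union of lattices. Section 3 states the counting estimate behind Theorems \ref{th:rate} and \ref{th:law}. Section 4 attaches a planar random walk to each lattice. Section 5 treats four classifiers. The proofs are in the appendix.

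\subsection{Similarities to problems in other fields}

The integer $M^4D$ is Cayley's hyperdeterminant of the table. Its expression in central moments is known in algebraic statistics \citep{SZ}, and \citet{CE24} writes the prevalence as in \eqref{eq:sol}. The three quadratic forms of Section 2 are those of the cube law of \citet{Bh}.

In number theory, the silent tables would be called a thin set; see the survey of \citet{BPW}. For a general thin set, the large sieve bound of Cohen and Serre saves the square root of the side of the box. Our boxes have side about $\sqrt M$, so that saving corresponds to a probability of about $M^{-1/4}$. Saving one full power of the side gives $M^{-1/2}$. Theorem \ref{th:law} needs more than two powers. After removing at most six lattices, we save three for the sources covered by \eqref{eq:rate}, and more than two for all regular sources.

The closest count we know is that of \citet{MW}. They show that a random $2\times2$ integer matrix with entries bounded by $N$ has integer eigenvalues with probability asymptotic to a constant times $(\log N)/N$. We count pencils of two matrices, in a small box far from the origin. Summing over the lattices defined by null vectors is the method of \citet{Ka} for singular matrices. It suffices for Theorem \ref{th:all}. In a small box most of these lattices have no points at all, and a different argument is needed.

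Theorem \ref{th:law} combines the recurrence of planar random walks with a series modelled on that of \citet{Br}. Testing rationality from a stream of data also recalls \citet{Co}, although his procedure is unrelated to this one.

\section{Terminology and definitions}

\subsection{What is a typical table?}

Fix a regular source and let $M$ be large. Implied constants may depend on the source. We write $F\lesssim G$ if $F\ll_\varepsilon M^\varepsilon G$ for every $\varepsilon>0$. For instance, a non-zero integer of size $M^{O(1)}$ has $\lesssim1$ divisors. All norms are Euclidean. Put
\begin{equation*}
R=\sqrt M\log M,\qquad \delta=R/M,\qquad\text{so that}\qquad M\le R^2\lesssim M,\qquad \delta\lesssim 1/R.
\end{equation*}
A table is \emph{typical} if $|m_v-Mp_v|\le R$ for all $v$. By Hoeffding's inequality, the other tables have total probability $O(M^{-10})$. By Stirling's formula, every table has probability $\ll M^{-7/2}$, and this order is attained within $O(\sqrt M)$ of $Mp$. The formulas \eqref{eq:sol} are smooth near $p$, so the six values of a typical table lie within $O(\delta)$ of those of the source.

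\subsection{What is an edge?}

Identify $x=(x_0,x_1)\in\RR^2$ with the function $x(t)=x_0+x_1t$. A table defines the trilinear form
\begin{equation*}
T(x,y,z)=\sum_v m_v\,x(v_1)\,y(v_2)\,z(v_3).
\end{equation*}
Its coefficients lie in $[0,M]$ and arise from the counts by a unimodular change of variables. A \emph{root} for classifier 1 is a primitive vector $x\in\Z^2$ for which the matrix $T(x,\cdot,\cdot)$ is singular. An \emph{edge} for classifiers 1 and 2 is a pair of primitive vectors with $T(x,y,\cdot)=0$. Roots and edges for the other classifiers are defined in the same way. The \emph{vector of a fraction} $r/q$ in lowest terms is $(-r,q)$.

\begin{lemma}\label{lem:edge}
(a) A table is silent if and only if it has a root, and if and only if it has an edge. It then has an edge with $|x|\le|y|$ and $|y|^2\le 3M|x|$, which we call \emph{reduced}.

(b) Suppose a table has $D>0$ and $\Delta_{12}\Delta_{13}\Delta_{23}\ne0$. Up to signs and order, each of its edges consists of the vectors of the table's own $a_i$ and $b_j$, for some $i\neq j$.

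(c) For a regular source, $\EE[(V_i-a_i)(V_j-b_j)\ind{V_k=c}]=0$ for $c=0,1$.
\end{lemma}

Slice $T$ into the matrices $A=T(\cdot,\cdot,(1,0))$ and $B=T(\cdot,\cdot,(0,1))$, which together determine the table. The pair $(x,y)$ is an edge exactly when both slices lie in the lattice
\begin{equation*}
\Lambda(x,y)=\{E\in\Z^{2\times2}:x\T Ey=0\}.
\end{equation*}
Note that $A_{00}=M$ and $\det A=M^2\Delta_{12}$.

\section{Counting the silent tables}

There are about $R^7$ typical tables. A short edge imposes two linear conditions and can account for about $R^5$ of them. The following estimate says that all the long edges together account for far fewer.

\begin{proposition}\label{prop}
Fix a regular source. Uniformly in $Q\ge1$, the number of typical tables that have a reduced edge with $|y|\ge Q$ is $\lesssim R^4+R^5/Q^2$.
\end{proposition}

The difficulty lies in the longest edges. About $R^6$ pairs $(x,y)$ with $|x|\asymp|y|\asymp M$ point in the permitted directions, so we cannot afford even one table for each. We therefore choose the slice $A$ first, and find $(x,y)$ among the solutions of congruences modulo the divisors of $\det A$. This leaves about $R^4$ choices. The slice $B$ is then nearly determined, unless $\Lambda(x,y)$ contains an unusually short matrix $E$. In that case $A$ and $E$ are the slices of a new form with smaller entries. The new form has a second edge, which is short, and we count by that edge instead.

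\section{Following the test along a stream}

Fix $i\ne j$, and fractions $s=r/q$ and $t=r'/q'$ in lowest terms within distance 1 of $a_i$ and $b_j$. Let $W_M\in\Z^2$ be the sum, over the first $M$ items, of the steps
\begin{equation*}
(qV_i-r)(q'V_j-r')\cdot(1-V_k,\;V_k).
\end{equation*}
The vectors of $s$ and $t$ form an edge exactly when $W_M=0$. Put $H=qq'$ and $g=\gcd(q,q')$. Let $\nu$ and $\Sigma$ be the mean and covariance of a step, and let $G_M$ be the normal density with mean $M\nu$ and covariance $M\Sigma$.

\begin{lemma}\label{lem:walk}
The eigenvalues of $\Sigma$ are $\asymp H^2$, and $|\nu|\ll H(|s-a_i|+|t-b_j|)$. There is a constant $C\ge1$ such that, uniformly in $s$, $t$, $M\ge1$ and $w\in\Z^2$,
\begin{align}
\Pr(W_M=w)&=g\,\ind{w_1+w_2\equiv rr'M \bmod g}\,G_M(w)+O(H^CM^{-3/2}),\label{eq:llt}\\
\Pr(W_M=0)&\lesssim M^{-3/2}+M^{-1}H^{-1/2}.\label{eq:early}
\end{align}
For $w=0$ the congruence says that $g\mid M$.
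\end{lemma}

A resonant pair gives a centred planar walk, which returns to zero forever. A pair of good rational approximations gives a walk with small drift. Until the drift takes over, it returns at an average rate of about $1/(H^2M)$. Summing these rates produces the terms of $\mathcal B$.

As an example, take an independent source with prevalence $1/2$ and all accuracies $3/4$. All six pairs are resonant, with $q=q'=4$ and $\sigma_0^2=\sigma_1^2=21/512$. Theorem \ref{th:rate} gives
\begin{equation*}
P_M=\frac{8}{7\pi M}\,\ind{4\mid M}+O(M^{-3/2+\varepsilon}),
\end{equation*}
and silence recurs forever. If the accuracies are changed to $1/\sqrt2$, it stops.

\section{The four consistent trios conjecture and its replacement}

Conjecture 1 of \citet{CE20} states that if all four trios among four classifiers return the same independent solution, then the 2-way and 3-way error correlations vanish. It fails for a reason familiar in diagnostic testing: a latent class that explains the votes need not be the true label \citep{AD,PJ}.

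Here is a counterexample. An $\alpha$-block has 256 items, and each voting pattern with $h$ votes for $\alpha$ occurs in it $3^h$ times. In a $\beta$-block that pattern occurs $3^{4-h}$ times. Take four blocks of each kind. Every trio is silent and returns prevalence $1/2$ and accuracies $3/4$, up to the usual exchange of labels. Now give the true label $\alpha$ to three $\alpha$-blocks and one $\beta$-block, and $\beta$ to the rest. Every true accuracy is $5/8$, and every 2-way error correlation is $7/16-25/64=3/64$. Theorem \ref{th:miss} shows that no other condition on typical votes would certify independence either.

A fourth classifier does help the arithmetic test. With two overlapping trios, the Diophantine condition of Theorem \ref{th:law} disappears.

\begin{theorem}\label{th:four}
Suppose all sixteen voting patterns have positive probability, and the trios $\{1,2,3\}$ and $\{1,2,4\}$ are regular. The probability that both are silent on the first $M$ items is $O(M^{-3/2+\varepsilon})$. Almost surely this happens for only finitely many $M$.
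\end{theorem}

\section{Conclusions}

We have determined how often the irrationality test is silent, and for exactly which regular sources its silence recurs. As a detector of non-zero sample correlations it is nearly perfect, as its authors expected. However, it also rings on nearly every sample from an independent source. Its long-run behaviour is governed by the arithmetic of the apparent accuracies.

Two questions remain. We have not treated sources with an empty cell or with $D\Delta_{12}\Delta_{13}\Delta_{23}=0$. Also, Theorem \ref{th:all} suggests that $P_M\le M^{-2+o(1)}$ for almost every source, while we prove only the exponent $3/2$ at each individual $M$.

\appendix
\section{Proofs}

For plane vectors we write $x^\perp=(-x_1,x_0)$ and $x\wedge w=x_0w_1-x_1w_0$. We use three elementary facts.
\begin{itemize}
\item[(F1)] A sublattice of index $d$ in $\Z^2$ contains $\ll1+\theta X^2/d$ primitive vectors of length at most $2X$ within angle $\theta$ of a given line. Indeed, consecutive such vectors span disjoint triangles of area at least $d/2$.
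\item[(F2)] If a lattice of rank $n\le3$ has $n$ independent points of norm at most $S$, then it has $\ll S^n/\mathrm{covolume}$ points of norm at most $S$.
\item[(F3)] A non-zero integral binary quadratic form that vanishes at a primitive $x$ equals $c\,(x\wedge w)(x'\wedge w)$, with $x'$ primitive and $c$ a non-zero integer (Gauss's lemma). Its largest coefficient is therefore $\gg|x||x'|$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:edge}}

(a) Take $x=(-\mu_1-u,1)$. In the bases $(1,V_2-\mu_2)$ and $(1,V_3-\mu_3)$, the matrix of $T(x,\cdot,\cdot)/M$ is
\begin{equation*}
\begin{pmatrix}-u&\Delta_{13}\\ \Delta_{12}&\Delta_{123}-u\Delta_{23}\end{pmatrix}.
\end{equation*}
Its determinant is $\Delta_{23}u^2-\Delta_{123}u-\Delta_{12}\Delta_{13}$. So the integral quadratic form $\det T(x,\cdot,\cdot)$ has discriminant $M^4D$, and it has a primitive zero exactly when the table is silent. The same holds for the other classifiers.

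Both members of an edge are roots. Conversely, let $x$ be a shortest root among all three classifiers, say for classifier 1. If $T(x,\cdot,\cdot)=0$, then $(x,y)$ is an edge for $y=(1,0)$, and so $|x|=1$. Otherwise $T(x,\cdot,\cdot)=c\,y^\perp\otimes z^\perp$ with $y,z$ primitive and $c$ a non-zero integer. Then $(x,y)$ and $(x,z)$ are edges and $|y||z|\le3M|x|$. The one containing the shorter of $y$ and $z$ is reduced.

(b), (c) Put $J_i=a_i-b_i$ and $\omega=\phi_\alpha(1-\phi_\alpha)$. The independent model is equivalent to the moment equations
\begin{equation*}
\mu_i=\phi_\alpha a_i+(1-\phi_\alpha)b_i,\qquad \Delta_{ij}=\omega J_iJ_j,\qquad \Delta_{123}=\omega(1-2\phi_\alpha)J_1J_2J_3 .
\end{equation*}
They force $D=(\omega J_1J_2J_3)^2$ and $J_i=\pm\sqrt D/\Delta_{jk}$ with a common sign. This gives \eqref{eq:sol}, and substitution shows that \eqref{eq:sol} solves them, with $\omega=\Delta_{12}\Delta_{13}\Delta_{23}/D\neq0$. Hence
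\begin{equation}\label{eq:dec}
T(x,y,z)/M=\phi_\alpha\,x(a_1)y(a_2)z(a_3)+(1-\phi_\alpha)\,x(b_1)y(b_2)z(b_3).
\end{equation}
Let $x,y\neq0$. Since $a_i\ne b_i$ for each $i$, we have $T(x,y,\cdot)=0$ exactly when $x(a_1)=y(b_2)=0$ or $x(b_1)=y(a_2)=0$. This proves (b). The same computation with $p$ in place of $m/M$ proves (c). \qed

\subsection{Points of a single lattice}

\begin{lemma}\label{lem:lat}
Let $x,y$ be primitive, with $X=|x|\le Y=|y|$ and $g=\gcd(x_1,y_1)$. Let $\Lambda=\Lambda(x,y)$.

(a) Any ball of radius $S$ contains $\ll(1+S/X)^2(1+SX/Y)$ points of $\Lambda$.

(b) It contains $\ll(1+S/X)(1+Sg/Y)$ points $A\in\Lambda$ with $A_{00}=M$ and all entries in $[0,M]$. There are none unless $g\mid M$.

(c) Suppose the points of $\Lambda$ of norm at most $S$ span at least two dimensions and include a non-singular matrix. Then there are $\ll S^2/Y+S^3/(XY)$ of them.
\end{lemma}

\begin{proof}
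(a) The vector $x\otimes y$ is primitive, so $\Lambda$ has rank 3 and covolume $XY$. It contains the primitive sublattice $x^\perp\otimes\Z^2$, which is square with side $X$. The cosets of this sublattice lie in parallel planes $Y/X$ apart.

(b) The equation is $x_0y_1A_{01}+x_1y_0A_{10}+x_1y_1A_{11}=-x_0y_0M$. The coefficient vector $e$ on the left has content $g$, which is coprime to $x_0y_0$. So a solution forces $g\mid M$. A solution with entries in $[0,M]$ also forces $|x_0y_0|\ll|e|$, and hence $|e|\gg XY$. The homogeneous solutions form a lattice of rank 2 and covolume $|e|/g$, containing the primitive vector $(x_1,0,-x_0)$. So the solutions are spaced $X$ apart on parallel lines that are $\gg Y/g$ apart.

(c) If the span has dimension 3, use (F2). If it is a plane, let $F,F'$ be a basis for the points of $\Lambda$ in it. The coefficients of the form $\det(Fw,F'w)$ are sums of Pl\"ucker coordinates of $(F,F')$, so they are bounded by a constant times the covolume. Up to a non-zero factor, the form is $\det(Ew,E'w)$, with $E$ non-singular and $E^{-1}E'$ not scalar. It is therefore not zero. It vanishes at $y$, because $Fy$ and $F'y$ are orthogonal to $x$. By (F3) the covolume is $\gg Y$, and (F2) applies.
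\end{proof}

\subsection{Proof of Theorem \ref{th:all}}

We count by reduced edges, for which $|x|\le|y|\le3M$. Fix the two classifiers, powers of two $X\le Y$ with $X\le|x|<2X$ and $Y\le|y|<2Y$, and the divisor $g=\gcd(x_1,y_1)$ of $M$. There are $\lesssim1$ such choices. Since $g\ll Y$, there are $\ll X^2Y^2/g$ pairs $(x,y)$. By Lemma \ref{lem:lat}, each allows $\ll M^2g/(XY)$ slices $A$ and $\ll M^3/(XY)$ slices $B$. The product is $\ll M^5$.

For the lower bound, every table with $m_{110}=m_{111}=0$ has the edge $x=y=(0,1)$. \qed

\subsection{Proof of Proposition \ref{prop}}

We may assume that the edge belongs to classifiers 1 and 2. By Lemma \ref{lem:edge}(b), after a choice between two cases, $x$ and $y$ lie within angle $O(\delta)$ of fixed lines $\RR\xi$ and $\RR\zeta$, where $|\xi|=|\zeta|=1$. Fix powers of two $X\le Y$ as in the last proof. Since the edge is reduced,
\begin{equation}\label{eq:range}
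Q\ll Y,\qquad Y\ll R\sqrt X,\qquad Y\ll R^2.
\end{equation}
Each slice of a typical table lies within $16R$ of its mean. The mean of $A$ is $M\bar A$, where $\det\bar A=\Delta_{12}\ne0$. Call an integer matrix $A$ \emph{admissible} if $A_{00}=M$, its entries lie in $[0,M]$, and $|A-M\bar A|\le16R$. Both its singular values are then $\asymp M$. A \emph{triple} $(x,y,A)$ consists of primitive $x,y$ with the above lengths and directions, and an admissible $A\in\Lambda(x,y)$.

\subsubsection{The case $X\le32R$}

By Lemma \ref{lem:lat} and \eqref{eq:range}, a pair $(x,y)$ allows $\ll R^3/(XY)$ slices $B$ and $\ll(R/X)(1+Rg/Y)$ slices $A$. So it accounts for
\begin{equation*}
\ll\frac{R^4}{X^2Y}+\frac{R^5g}{X^2Y^2}
\end{equation*}
tables, and for none unless $g\mid M$. By (F1) there are $\ll(1+\delta X^2)(1+\delta Y^2)$ pairs. The first term therefore sums to $\lesssim R^4+R^3Y/X^2+R^2Y$, which is $\ll R^4$ by \eqref{eq:range}.

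For the second term, fix $g\mid M$. As $x_1$ is a non-zero multiple of $g$, there are $\ll X^2/g$ choices of $x$. This term thus sums to $\lesssim(1+\delta Y^2)R^5/Y^2\lesssim R^5/Q^2+R^4$.

From now on $X>32R$.

\subsubsection{There are $\lesssim R^3+XY$ triples}\label{sec:triples}

Fix an admissible $A$, and let $\gamma(A)$ be the gcd of its entries. In a triple we have $A\T x=d\,y^\perp$ for an integer $d$ with $|d|\asymp MX/Y$. Multiplying by the adjugate of $A\T$ shows that $d$ divides $(\det A)x$, and so $d\mid\det A$. This leaves $\lesssim1$ values of $d$.

The vectors $w$ with $A\T w\equiv0\bmod d$ form a lattice. Its index annihilates the columns of $A\T$ modulo $d$, so the index is at least $|d|/\gamma(A)$. By (F1) there are $\ll1+\delta\gamma(A)XY/M$ choices of $x$, and $x$ determines $\pm y$.

There are $\ll R^3$ admissible matrices. Since $\gamma(A)\mid M$, we also have
\begin{equation*}
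\sum_A\gamma(A)\ll\sum_{\gamma\mid M}\gamma\,(1+R/\gamma)^3\lesssim R^3.
\end{equation*}
The claim follows because $\delta R^3/M\lesssim1$.

\subsubsection{Only lattices with a short matrix need more work}

Two slices $B$ that complete the same triple differ by a point of $\Lambda(x,y)$ of norm at most $32R<X$. Any non-zero such point is non-singular. Indeed, an integer matrix $e\otimes e'\neq0$ in $\Lambda(x,y)$ has $e\perp x$ or $e'\perp y$, and so has norm at least $X$.

Let $\lambda$ be the least norm of a non-zero point of $\Lambda(x,y)$. By Lemma \ref{lem:lat}(c), the number of slices $B$ is
\begin{equation*}
\ll 1+\frac{R^2}{Y}+\frac{R^3}{XY}+\frac R\lambda .
\end{equation*}
Since $R<X\le Y\ll R^2$, each of the first three terms times $R^3+XY$ is $\ll R^4$. For the last term, it suffices to prove that for every power of two $S$ with $1\le S\le R$,
\begin{equation}\label{eq:claim}
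\#\{\text{triples with } S\le\lambda<2S\}\lesssim R^3S .
\end{equation}
If $X\le RS$, this follows from Section \ref{sec:triples}. So assume $X>RS$. Attach to each triple a shortest non-zero $E\in\Lambda(x,y)$. It is primitive and non-singular.

If $A$ is a multiple of $E$, then $\gamma(A)\gg M/R$. There are $\lesssim1$ such admissible $A$, and each lies in $\ll1+\delta X^2\lesssim R^3$ triples. We may therefore assume that $A$ and $E$ are linearly independent.

\subsubsection{A short matrix gives a second, short edge}

The forms $f(w)=\det(A\T w,E\T w)$ and $\tilde f(w)=\det(Aw,Ew)$ are non-zero, and have integer coefficients $\ll MS$. They vanish at $x$ and at $y$ respectively. So each pair $(A,E)$ comes from $O(1)$ triples, and it is enough to count these pairs.

By (F3), $f=c\,(x\wedge w)(x'\wedge w)$ with $x'$ primitive and $|x'|\ll MS/X<M/R$. Since $M/R=o(R)$, we have $|x'|\le R$ and $x'\neq\pm x$. As $f(x')=0$, there is a primitive $y'$ with $A,E\in\Lambda(x',y')$. We have $y'\ne\pm y$ because $A$ is non-singular. Also $\tilde f(y')=0$, so (F3) gives $|y'|\ll MS/Y$, and hence $|y'|\le R$.

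By symmetry assume $|x'|\le|y'|$, and fix the corresponding powers of two $X'\le Y'\le R$. We first count the choices of $(x',y',A)$. Since $|x'^{\top}\bar Ay'|\ll\delta X'Y'$, the vector $y'$ lies within angle $O(\delta)$ of a line determined by $x'$. Fix $g'=\gcd(x'_1,y'_1)$, which divides $M$ and is $\ll Y'$. By (F1) and Lemma \ref{lem:lat}(b), the number of choices is
\begin{equation}\label{eq:second}
\ll\Big(1+\frac{X'^2}{g'}\Big)\Big(1+\frac{\delta Y'^2}{g'}\Big)\frac{R^2g'}{X'Y'}\lesssim R^2+RX'Y'.
\end{equation}

We next bound the number of $E$ for given $(x',y')$, in two ways. As $E$ is primitive and non-singular, Lemma \ref{lem:lat}(c) bounds it by a constant times
\begin{equation}\label{eq:E}
1+\frac{S^2}{Y'}+\frac{S^3}{X'Y'}.
\end{equation}

The number of $E$ is also $\lesssim S^2$. To see this, let $\mathcal L(E)$ be the form $\det(\bar A\T w,E\T w)$. The fixed linear map $\mathcal L$ has kernel $\RR\bar A$, so it maps $\RR^{2\times2}$ onto the binary quadratic forms. We have $\mathcal L(E)=f/M+O(\delta S)$. The form $f/M$ has size $\ll S$, and $x$ lies within angle $O(\delta)$ of $\RR\xi$. Thus $\mathcal L(E)$ is within $O(\delta S)$ of a multiple of $(\xi\wedge w)(x'\wedge w)$. It follows that $E$ is within $O(\delta S)$ of a two-dimensional subspace that depends only on $x'$. Since $\delta S\lesssim1$, there are $\lesssim S^2$ such integer matrices of norm below $2S$.

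Multiply the first term on the right of \eqref{eq:second} by $S^2$, and the second by \eqref{eq:E}. The number of pairs $(A,E)$ is
\begin{equation*}
\lesssim R^2S^2+RX'Y'+RX'S^2+RS^3\ll R^3S,
\end{equation*}
because $X',Y',S\le R$. This proves \eqref{eq:claim} and the proposition. \qed

\subsection{Proof of Lemma \ref{lem:walk}}

Put $u_{cc'}=(qc-r)(q'c'-r')$ for $c,c'\in\{0,1\}$. The steps are $(u_{cc'},0)$ and $(0,u_{cc'})$. Each has size $\ll H$ and probability $\gg1$. Since $u_{11}-u_{10}-u_{01}+u_{00}=H$, the variance in every direction is $\asymp H^2$. The bound on $\nu$ follows from Lemma \ref{lem:edge}(c).

Every $u_{cc'}$ is congruent modulo $g$ to $rr'$, which is coprime to $g$. The two differences $u_{1c}-u_{0c}$ have gcd $q$, and the two differences $u_{c1}-u_{c0}$ have gcd $q'$. Also $(u_{00},-u_{00})$ is a difference of steps. By B\'ezout's identity, the vectors $(g,0)$, $(0,g)$ and $(1,-1)$ are integer combinations of step differences, with coefficients bounded by a polynomial in $H$.

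Let $\psi(\tau)=\EE e^{2\pi i\tau\cdot W_1}$, and let $\|\cdot\|$ denote distance to $\Z$. Taking the maximum over step differences $e$, we get for some constant $c_1\geq 0$ that
\begin{equation*}
1-|\psi(\tau)|^2\gg\max_e\|\tau\cdot e\|^2\gg H^{-c_1}\big(\|g\tau_1\|^2+\|\tau_1-\tau_2\|^2\big)\gg H^{-c_1}\operatorname{dist}(\tau,K)^2,
\end{equation*}
where $K=\Z^2+\Z(1/g,1/g)$. Shifting $\tau$ by $(1/g,1/g)$ multiplies $\psi$ by $e^{2\pi irr'/g}$. Let $\Omega$ be the Voronoi cell of $K$ at the origin. Fourier inversion gives
\begin{equation*}
\Pr(W_M=w)=g\,\ind{w_1+w_2\equiv rr'M\bmod g}\int_\Omega\psi(\tau)^Me^{-2\pi i\tau\cdot w}\,d\tau .
\end{equation*}
Let $\psi_0$ be the characteristic function of $G_1$. Then $|\psi-\psi_0|\ll H^3|\tau|^3$, and on $\Omega$ both functions have modulus at most $\exp(-cH^{-c_1}|\tau|^2)$ for some $c>0$. Hence
\begin{equation*}
|\psi^M-\psi_0^M|\ll MH^3|\tau|^3\exp\big(-c(M-1)H^{-c_1}|\tau|^2\big)\quad\text{on }\Omega,
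\end{equation*}
and this integrates to $O(H^{O(1)}M^{-3/2})$. The cell $\Omega$ contains the disc of radius $1/(2g)$, and $g\le H$. So the integral of $|\psi_0|^M$ outside $\Omega$ is exponentially small in $M$. This proves \eqref{eq:llt}.

For \eqref{eq:early} we may take $M$ large. Let $X\le Y$ be the lengths of the vectors of $s$ and $t$, in increasing order. Then $g\le X$ and $Y\ge H^{1/2}$. By Lemma \ref{lem:lat}, the number of typical tables with this edge is
\begin{equation*}
\ll(1+R/X)^3(1+RX/Y)^2\ll R^3(1+R/X)(1+RX/Y)\ll R^4+R^5/Y.
\end{equation*}
Each has probability $\ll M^{-7/2}$. \qed

\subsection{Proof of Theorem \ref{th:rate}}

\subsubsection{At most six walks matter at each time}

Let $Q=M^\eta$ with $0<\eta<1/4$. A \emph{candidate} for $(i,j)$ at time $M$ is a pair of fractions with denominators below $Q$ that lie within $O(\delta)$ of $a_i$ and $b_j$. The constant is the one from Section 2.1. Distinct fractions with such denominators differ by more than $Q^{-2}$, and $\delta=o(Q^{-2})$. So each $(i,j)$ has at most one candidate. A typical silent table either is counted by Proposition \ref{prop} or has a candidate as an edge. Therefore
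\begin{equation}\label{eq:red}
P_M=\Pr(W_M=0\text{ for some candidate})+O_\varepsilon(M^{-1-2\eta+\varepsilon}).
\end{equation}
For $\eta=1/(8C)$, the error in \eqref{eq:llt} is $O(M^{-5/4})$. With this choice,
\begin{equation}\label{eq:star}
P_M\ll\sum_{\text{candidates}}\frac{g\,\ind{g\mid M}}{H^2M}+M^{-1-\eta}.
\end{equation}

\subsubsection{The resonant pairs give the main term}

If $(i,j)$ is resonant, its candidate for large $M$ is $(a_i,b_j)$ itself. Then $\nu=0$ and $\Sigma=H^2\operatorname{diag}(\sigma_0^2,\sigma_1^2)$, so \eqref{eq:llt} gives
\begin{equation*}
\Pr(W_M=0)=\kappa_{ij}\ind{g_{ij}\mid M}/M+O(M^{-3/2}).
\end{equation*}
An edge makes $T$ vanish on a plane such as $x\otimes y\otimes\RR^2$, and different resonant pairs give different planes. Two of them together impose at least three independent homogeneous linear conditions on $m$. These conditions hold at $p$, so they are independent of the condition $\sum m_v=M$. They leave $\ll R^4$ typical tables, of total probability $\lesssim M^{-3/2}$. So the resonant pairs contribute $\kappa(M)/M+O(M^{-3/2+\varepsilon})$ to \eqref{eq:red}.

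Take $\eta=1/(8C)$. If $(i,j)$ is not resonant, its candidates have $H\to\infty$ as $M\to\infty$. They contribute $O(1/(HM)+M^{-5/4})=o(1/M)$. This proves the first claim.

For \eqref{eq:rate}, take $\eta=1/4-\varepsilon$. A number of irrationality exponent 2 is at distance $\gg Q^{-2-\varepsilon}$ from every fraction with denominator below $Q$, and $\delta=o(Q^{-2-\varepsilon})$. So for large $M$ only the resonant pairs have candidates. Now apply \eqref{eq:red} and rename $\varepsilon$.

\subsubsection{The exponent $3/2$ is attained}

Suppose $a_1$ is rational, with vector $x$; the other cases are the same. The linear map $\Phi(m)=T(x,\cdot,\cdot)$ sends $\Z^8$ onto $\Z^{2\times2}$. By \eqref{eq:dec}, $\Phi(p)=e\otimes e'$ for non-zero real vectors $e,e'$.

Let $N$ be large. There are $\gg\sqrt N$ integer vectors $y=\rho e+O(1)$ with $\sqrt N\le\rho\le2\sqrt N$. For each, choose an integer vector $z=(N/\rho)e'+O(1)$. Then $y\otimes z=N\Phi(p)+O(\sqrt N)$. By the divisor bound, we obtain $\gg N^{1/2-\varepsilon}$ distinct singular matrices. The kernel of $\Phi$ has rank 4, so each of them has $\gg N^2$ preimages within $O(\sqrt N)$ of $Np$.

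These preimages are silent tables, and their sizes are $N+O(\sqrt N)$. Each has probability $\gg N^{-7/2}$ at its own size. Some size $M$ in this range therefore has
\begin{equation*}
P_M\gg N^{5/2-\varepsilon}\cdot N^{-7/2}\cdot N^{-1/2}=N^{-3/2-\varepsilon}.
\end{equation*}
As $\varepsilon$ is arbitrary, the last claim follows. \qed

\subsection{Proof of Theorem \ref{th:law}}

We use standard facts about continued fractions. The denominators grow at least geometrically. The $n$th convergent is at distance between $1/(2q_nq_{n+1})$ and $1/(q_nq_{n+1})$ from the number. A fraction $r/q$ at distance less than $1/(2q^2)$ is a convergent (Legendre).

For a pair of convergents of $a_i$ and $b_j$, put $H=q_nq'_l$ and $L=\min(q_{n+1},q'_{l+1})$. Then $\mathcal B(a_i,b_j)=\sum(\log L)/H^2$, while $\sum1/H<\infty$.

\subsubsection{Convergent series give finitely many silences}

Here every $L$ is finite. For large $M$, each candidate in \eqref{eq:star} is a pair of convergents. One of its two fractions is at distance at least $1/(2HL)$ from its target. So it can be a candidate only while $\delta\gg1/(HL)$, which forces $M\ll(HL)^3$. Summing \eqref{eq:star} over $M$ gives
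\begin{equation*}
\sum_MP_M\ll1+\sum_{i\ne j}\sum_{n,l}\frac{1+\log H+\log L}{H^2}<\infty.
\end{equation*}
The Borel--Cantelli lemma finishes this case.

\subsubsection{A divergent series gives infinitely many}

Suppose $\mathcal B(a_i,b_j)=\infty$. If $(i,j)$ is resonant, its walk is a centred walk on $\Z^2$ with bounded steps. Such a walk almost surely returns to zero infinitely often \citep{CF}, and every return is a silence.

Otherwise every $L$ is finite. Call a pair of convergents \emph{deep} if $\log L\ge H$. The other pairs contribute at most $\sum1/H$ to the series. So there are infinitely many deep pairs, and
\begin{equation}\label{eq:deep}
\sum_{\text{deep}}\min\Big(1,\frac{\log L}{H^2}\Big)=\infty.
\end{equation}
Given two distinct deep pairs, one has a larger index in some coordinate. Its $H$ is then at least the $L$ of the other. We can therefore list the deep pairs so that $L_h\ge\exp(L_{h-1})$.

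Fix a large $h$. Write $L=L_h$, and let $W$ be the walk of the $h$th deep pair. Let $Z_h$ count the times $M\in[\sqrt L,L]$ with $W_M=0$. Let $\mathcal F_h$ be generated by the first $L_h$ items, so that $Z_h$ is $\mathcal F_h$-measurable.

At time $L_{h-1}\le\log L$, the walk is within $O(\log^2L)$ of the origin. Its drift satisfies $|\nu|\ll H/L$. For $M\in[\sqrt L,L]$, apply \eqref{eq:llt} to the remaining $M-L_{h-1}$ steps, with $w=-W_{L_{h-1}}$. The congruence holds exactly when $g\mid M$. The exponent in the normal density is bounded, so the density is $\gg1/(H^2M)$. As $g\le H\le\log L$, summing over $M$ gives, for some $c>0$,
\begin{equation}\label{eq:first}
\EE[Z_h\mid\mathcal F_{h-1}]\ge c\,\frac{\log L}{H^2}-O(H^CL^{-1/4})\gg\frac{\log L}{H^2}.
\end{equation}

Next we bound the expected number of returns of a walk started at zero. Use \eqref{eq:early} for $M\le H^{2C}$, with $\varepsilon=1/(8C)$, and use \eqref{eq:llt} for larger $M$. The first range contributes $O(1)$, and so do the error terms in the second. Thus
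\begin{equation}\label{eq:green}
\sum_{M=0}^{L}\Pr(W_M=0)\ll1+\frac{\log L}{H^2}.
\end{equation}
By the Markov property at the first zero in $[\sqrt L,L]$, the left side of \eqref{eq:first} is at most $\Pr(Z_h>0\mid\mathcal F_{h-1})$ times the left side of \eqref{eq:green}. Therefore
\begin{equation*}
\Pr(Z_h>0\mid\mathcal F_{h-1})\gg\min\Big(1,\frac{\log L}{H^2}\Big).
\end{equation*}
By \eqref{eq:deep}, these conditional probabilities have infinite sum. L\'evy's conditional Borel--Cantelli lemma shows that, almost surely, $Z_h>0$ for infinitely many $h$. \qed

\subsubsection{What the theorem does not say}

The criterion depends only on the distribution of the votes, so recurrent silence does not certify an independent source. Sampling a trio from the correlated data set of Section 5 gives recurrent silence, while an independent source with accuracies $1/\sqrt2$ does not.

\subsection{Proof of Theorem \ref{th:miss}}

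Condition on the votes. For large $M$, the table of the first three classifiers has $D>0$ and $\Delta_{12}\Delta_{13}\Delta_{23}\ne0$, so its independent model has only two solutions. If the sample is error independent, its true prevalence and accuracies form one of them. The eight counts of items with true label $\alpha$ must then equal one of two prescribed vectors.

Given the votes, these eight counts are independent. Each is a sum of $\asymp M$ independent Bernoulli variables with parameters bounded away from 0 and 1, and so takes any given value with probability $\ll M^{-1/2}$. This gives $O(M^{-4})$. The same bound holds unconditionally, by Hoeffding's inequality, and it is summable. \qed

\subsection{Proof of Theorem \ref{th:four}}

We may assume that the sixteen counts are within $R$ of their means and that the table of $\{1,2,3\}$ is typical. By Proposition \ref{prop} with $Q=1$, there are $\lesssim R^5$ silent choices for that table. The sixteen counts are determined by it together with the eight sums $n_I=\sum_{\text{items}}\prod_{i\in I}V_i$ with $4\in I$.

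Fix all of these sums except $n_{124}$, in $\ll R^7$ ways. This fixes the non-zero integer $U=4M^6\Delta_{12}\Delta_{14}\Delta_{24}$ of the sample. The integer $u=M^3\Delta_{124}$ then determines $n_{124}$. If $\{1,2,4\}$ is silent, then $u^2+U=w^2$ for an integer $w$, so $(w-u)(w+u)=U$. By the divisor bound there are $\lesssim1$ values of $u$.

Altogether there are $\lesssim R^{12}$ tables of sixteen counts, each of probability $\ll M^{-15/2}$. Their total probability is $\lesssim M^{-3/2}$, which is summable. \qed

\end{document}
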